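# Which designs permit tailored inference? Necessary and sufficient conditions on the attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional inference holds the attributes of a finite population fixed, yet its guarantees usually rest on those attributes having been sampled independently. We ask what must be assumed about them. The attributes may have any joint law. The target is the conditional mean of bounded, conditionally independent, nondegenerate outcomes with an unrestricted regression function.

Our main result concerns transfer to new units when the joint law of the source and target attributes is known. Some estimator converges at rate $r_n$ for every outcome distribution if and only if an outcome-free weighting does. This happens exactly when, outside an event of small probability, the reweighted source satisfies the variance bound of a random sample of size of order $r_n^{-2}$. The same criterion determines the length of conditionally valid intervals, up to an arbitrarily slowly growing factor.

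Two further results concern countable measurable partitions of the attribute space. Under overlap with known selection probabilities, conditionally valid intervals of root-$n$ length exist if and only if every partition has $o_P(n)$ occupied cells. For the population at hand, an interval that is valid uniformly over attribute values can have oracle length if and only if every partition has $o_P(n)$ cells holding exactly one unit. In each case, one explicit procedure succeeds whenever any procedure can.

## 1 Introduction

A hospital that records outcomes is often interested in its own patients, or in a named group of other patients, more than in an infinite population. Jin and Rothenhäusler (2024) formalize this by conditioning on the patients' attributes. They construct conditionally valid intervals in two settings. In *inference for the population at hand*, the outcomes of the units of interest are observed. In *transductive inference*, only their attributes are.

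Their main theorems assume i.i.d. attributes and a consistent regression estimator. They explain that independent sampling makes the conditional variance estimable and links the two populations. They also suggest that transfer might extend to fixed designs.

This leaves a basic question open. Patients arrive through referrals, families and epidemics, and the case mix drifts. One conditions on the attributes largely to avoid modelling such processes. What has to be true of the attributes for conditional inference to work?

We answer this question for means of bounded outcomes, with no model for the regression function.

1. **The population at hand** (Theorem 1). Among intervals that are valid uniformly over attribute values, oracle length is attainable exactly when a *singleton index* of the attributes is zero.

2. **Transfer under any known design** (Theorem 2, the main result). The attainable rates are determined by how well a reweighted source can imitate random sampling. No nonlinear use of the outcomes gives a better rate for all regression functions. This remains true if the regression function is assumed continuous and the constant in the rate may depend on it. A second-moment form of the sampling justification is therefore *necessary*.

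3. **Transfer at exactly the root-$n$ rate** (Theorem 3). Under overlap with known selection probabilities, root-$n$ estimation is always possible. Conditionally valid intervals of that length exist exactly when an *occupancy index* is zero.

**Example 1.** The conditions in 1 and 3 have little to do with independence or even spacing.

| Attributes $Z_1,\dots,Z_n$ | Condition in 1 | Condition in 3 |
|---|---|---|
| One fixed marginal law, any dependence | holds | holds |
| The grid $i/n$ | fails | fails |
| The grid with one uniform shift modulo 1 | holds | holds |
| Fixed distinct values, each used twice | holds | fails |
| Simple random walk | holds | holds |
| Gaussian random walk | fails | fails |

These claims are verified in Section A of the supplementary material.

## 2 Inferential targets

### 2.1 Conditional parameters under an arbitrary design

For each $n$ there are $n$ units, with attributes $Z=(Z_1,\dots,Z_n)$ in a Polish metric space $\mathcal Z$ and labels $T\in\{0,1\}^n$. Units with $T_i=1$ form the source, and their outcomes are observed. The other $m$ units form the target. We call $X=(Z,T)$ the *design*. Its law is arbitrary and may change with $n$.

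An *outcome kernel* is a Markov kernel $K$ from $\mathcal Z$ to $[-1,1]$, with mean function $f$ and variance function $v$, such that $\inf_z v(z)>0$. It does not depend on $n$. Given $X$, the outcomes $Y_i\sim K(\cdot\mid Z_i)$ are independent. Thus source and target differ only by covariate shift.

The conditional parameters are
$$
\theta_n=\frac1n\sum_{i=1}^n f(Z_i),\qquad \theta_n^{\rm new}=Qf,\qquad\text{where }\ Qg=\frac1m\sum_{i=1}^n(1-T_i)g(Z_i).
$$
We set $Q=0$ if $m=0$. When the target is $\theta_n$, all outcomes are observed.

### 2.2 Related work

*Conditional variance.* Abadie et al. (2014) estimate the conditional variance by matching, under i.i.d. sampling and smoothness. Devroye et al. (2018) study universally consistent estimation of the residual variance from i.i.d. data. Kuchibhotla et al. (2018) show that consistency fails in general for fixed designs. Our variance estimator is a variant of the difference method (Rice, 1984). What is new in Theorem 1 is the exact boundary between these positive and negative results.

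*Optimality of weighting.* Donoho (1994) shows that affine procedures are nearly minimax over convex classes in a fixed Gaussian design. Armstrong and Kolesár (2021) apply this theory to treatment effects. Applying it design by design would let the regression function depend on the realized attributes. That discards the benefit of random sampling, which can be decisive (Robins and Ritov, 1997).

The closest work to Theorem 2 is Chen et al. (2020). They study fixed bounded outcomes under a known joint law of source and target, and use a Grothendieck inequality to approximate the best *linear* estimator. Aronow and Lopatto (2026) study minimax *unbiased* estimation with bounded outcomes. Theorem 2, for noisy outcomes, compares weighting with all estimators and all conditionally valid intervals, and requires only pointwise guarantees from these competitors.

*Learning under general processes.* Zero occupancy index is an in-probability version of a condition of Hanneke (2021), which Blanchard (2022) showed to characterize universal online learning. Our Lemma 1 adapts arguments from that literature, particularly the treatment of duplicates by Blanchard et al. (2023). The goal of one procedure that works whenever any does is also Hanneke's. The estimator in Theorem 3 is an online augmented weighting estimator, in the spirit of Luedtke and van der Laan (2016).

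*Factorization of operators.* The proof of Theorem 2 borrows Gaussian projection from Rietz's (1974) proof of Grothendieck's inequality. It borrows the removal of a small event from Nikishin–Maurey factorization (Maurey, 1974). Those results start from a linear map, whereas our main task is to extract one from a nonlinear procedure.

## 3 Conditional inference

### 3.1 Guarantees

Fix $\alpha\in(0,1/2)$ and let $q_\alpha$ be the $(1-\alpha/2)$ standard normal quantile. Intervals are closed. Procedures may be randomized and may depend on the law of $X$, but not on $K$.

An interval $C_n$ for $\theta\in\{\theta_n,\theta_n^{\rm new}\}$ is *conditionally valid* if, for every outcome kernel,
$$
\mathbb P(\theta\in C_n\mid X)\ge 1-\alpha-o_P(1).
$$

For a countable Borel partition $\Pi$ of $\mathcal Z$, let $O_n(\Pi)$ count the cells holding at least one unit. Let $S_n(\Pi)$ count those holding exactly one. The *singleton index* and *occupancy index* are
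$$
\chi_1=\sup_\Pi\limsup_{n\to\infty}\frac{\mathbb E S_n(\Pi)}n,\qquad 
\chi=\sup_\Pi\limsup_{n\to\infty}\frac{\mathbb E O_n(\Pi)}n .
$$
The partition does not depend on $n$. Clearly $0\le\chi_1\le\chi\le1$.

To sort the units, fix a Borel injection $\iota:\mathcal Z\to[0,1]$ and order them by $\iota(Z_i)$, breaking ties by index. The results hold for every choice of $\iota$.

### 3.2 Conditional inference for the population at hand

Let $\sigma_n^2=n^{-1}\sum_i v(Z_i)$. An interval has *oracle length* if $\sqrt n\,|C_n|\le 2q_\alpha\sigma_n+o_P(1)$ for every outcome kernel. It is *honest* if
$$
\liminf_{n\to\infty}\ \inf_{z\in\mathcal Z^n}\ \inf_K\ \mathbb P(\theta_n\in C_n\mid Z=z)\ge1-\alpha .
$$
The attribute law can then affect the interval's length, but not its validity.

Form one group for each attribute value shared by two or more units. Sort the remaining units and group them in consecutive pairs, leaving out at most one. Define
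$$
\hat\sigma^2=\frac1n\sum_{G}\frac1{|G|-1}\sum_{\substack{i,j\in G\\ i<j}}(Y_i-Y_j)^2,\qquad 
\hat C_n=\Big[\bar Y\pm \frac{q_\alpha(\hat\sigma+n^{-1/8})}{\sqrt n}\Big].
$$

**Theorem 1 (Population at hand).** *The interval $\hat C_n$ is honest, and $\limsup_n\mathbb E|\hat\sigma^2-\sigma_n^2|\le4\chi_1$ for every outcome kernel. For any sequence of attribute laws, the following are equivalent.*

*(i) $\chi_1=0$.*

*(ii) $\hat C_n$ has oracle length.*

*(iii) Some honest interval has oracle length.*

*When they hold, $\mathbb P(\theta_n\in\hat C_n\mid Z)\to1-\alpha$ in probability for every outcome kernel.*

The proof is in Section B.1.

**Remark 1.** Honesty cannot be dropped from (iii). Take fixed distinct attribute values and duplicate $\lfloor\sqrt n\rfloor$ of them, chosen at random. Then $\chi_1=1$, yet the duplicates estimate $\sigma_n^2$ consistently. The validity of the resulting interval depends on how the duplicates were chosen.

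### 3.3 Transductive inference under an arbitrary design

A *weighting* is a measurable function $W=W(X)\in\mathbb R^n$ with $W_i=0$ whenever $T_i=0$. Write $\|W\|$ for its Euclidean norm. Its imbalance on a function $g$ is
$$
\Delta_W(g)=\sum_iW_i\,g(Z_i)-Qg .
$$

**Definition 1.** The design of size $n$ is *$(r,\varepsilon)$-representative* if there are a weighting $W$, an event $\Omega\in\sigma(X)$ with $\mathbb P(\Omega)\ge1-\varepsilon$, and a probability measure $\lambda$ on $\mathcal Z$ such that
$$
\|W\|\le r\ \text{ on }\Omega,\qquad 
\mathbb E\{\Delta_W(g)^2\mathbf 1_\Omega\}\le r^2\int g^2\,d\lambda\quad\text{for all bounded Borel }g. \tag{1}
$$
Let $\rho_n(\varepsilon)$ be the infimum of such $r$.

The right side of (1) is the usual variance bound for an average of $r^{-2}$ independent draws from $\lambda$. The measure $\lambda$ may depend on $n$, and nothing need actually have been drawn from it. Taking $W=0$ shows that $\rho_n(\varepsilon)\le1$.

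**Theorem 2 (Transfer under any design).** *For any sequence of design laws and any positive sequence $r_n$, the following are equivalent.*

*(i) $\rho_n(\varepsilon)=O(r_n)$ for every $\varepsilon\in(0,1)$.*

*(ii) Some weighting satisfies $\sum_iW_iY_i-\theta_n^{\rm new}=O_P(r_n)$, uniformly over outcome kernels.*

*(iii) Some estimator satisfies $\hat\theta_n-\theta_n^{\rm new}=O_P(r_n)$ for each outcome kernel.*

*(iv) Whenever $s_n/r_n\to\infty$, some conditionally valid interval has length $O_P(s_n)$ for each outcome kernel.*

*The equivalence persists if (iii) and (iv) are required only for outcomes in $\{-1,1\}$ with uniformly continuous mean function $|f|\le1/2$.*

The proof is in Sections B.2 and B.3. Its core is non-asymptotic and also gives the following.

**Corollary 1.** *There is an absolute constant $C$ such that, for every $n$, every design law and every $\delta\in(0,1/C)$, the following holds. If an estimator satisfies $\mathbb P(|\hat\theta-\theta_n^{\rm new}|>r)\le\delta$ for all outcome kernels, then $\rho_n(C\delta)\le Cr$.*

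Our constant is large, and we have not tried to optimize it.

**Example 2 (Fixed designs).** Suppose $X$ is nonrandom, and put $\nu_W=\sum_iW_i\delta_{Z_i}-Q$. The best $\lambda$ in (1) is proportional to $|\nu_W|$, so
$$
\rho_n(\varepsilon)=\min_W\max\{\|W\|,\,|\nu_W|(\mathcal Z)\}.
$$
Root-$n$ transfer therefore requires that all but an $O(n^{-1/2})$ fraction of the target units have an exact match in the source. Without such matches, a fixed-design extension of the transductive results of Jin and Rothenhäusler needs more than continuity of $f$.

**Example 3 (Independent samples).** Let half of the units be an i.i.d. source sample from $\mathsf P$, and the rest an independent i.i.d. target sample from $\mathsf Q$. Then $r_n=n^{-1/2}$ is attainable if and only if $w=d\mathsf Q/d\mathsf P$ exists and lies in $L_2(\mathsf P)$. See Section A.

**Remark 2 (Other estimands).** The proof uses only that $Qg=\sum_i a_i(X)g(Z_i)$ with $\sum_i|a_i|\le1$. After rescaling, it covers covariate-conditional average treatment effects. To see this, include treatment among the attributes and list each counterfactual as an unobserved unit.

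**Remark 3 (The design law must be known).** In contrast to Theorem 1, no single estimator serves all designs that permit root-$n$ transfer. No single estimator is even consistent on all of them; see Section A.

### 3.4 Transductive inference at the root-$n$ rate

Theorem 2 does not decide whether conditional validity is possible at the boundary $s_n=r_n$. We settle this for the root-$n$ rate under the following condition, which allows dependent labels.

**Assumption 1 (Overlap).** For a fixed $\eta>0$ and all $n$ and $i$, almost surely,
$$
\eta\le\mathbb P\{T_i=1\mid Z,(T_j)_{j\ne i}\}\le1-\eta .
$$

Number the units in sorted order. Set $p_i=\mathbb P(T_i=1\mid Z,T_1,\dots,T_{i-1})$, which lies in $[\eta,1-\eta]$, and set $w_i=(1-p_i)/p_i$. For $j=1,\dots,n$, run the moving average
$$
\mu_1^{(j)}=0,\qquad \mu^{(j)}_{i+1}=\mu^{(j)}_i+T_i\big(Y_i-\mu_i^{(j)}\big)/j .
$$
Let $\mu_i$ be the average of $\mu_i^{(1)},\dots,\mu_i^{(n)}$ with weights proportional to $\exp\{-\frac18\sum_{l<i}T_l(Y_l-\mu_l^{(j)})^2\}$. Define
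$$
\hat\theta^{\rm trans}=\frac1m\sum_i\{(1-T_i)\mu_i+T_iw_i(Y_i-\mu_i)\},\qquad 
\hat V=\sum_iT_iw_i^2(Y_i-\mu_i)^2,
$$
and let $\hat C_n^{\rm trans}=[\hat\theta^{\rm trans}\pm q_\alpha\hat V^{1/2}/m]$. When $m=0$, report $\{0\}$.

**Theorem 3 (Root-$n$ conditional validity).** *Under Assumption 1, $\hat\theta^{\rm trans}-\theta_n^{\rm new}=O_P(n^{-1/2})$ for every outcome kernel, and the following are equivalent.*

*(i) $\chi=0$.*

*(ii) $\mathbb P(\theta_n^{\rm new}\in\hat C_n^{\rm trans}\mid X)\to1-\alpha$ in probability for every outcome kernel.*

*(iii) Some conditionally valid interval has length $O_P(n^{-1/2})$ for each outcome kernel.*

The proof is in Section B.4. The procedure uses the selection probabilities, but not the law of $Z$. When the pairs $(Z_i,T_i)$ are i.i.d., its asymptotic variance is the one obtained by Jin and Rothenhäusler. Consistency of the regression estimator is here a conclusion rather than an assumption.

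**Remark 4 (Scope).** Unlike Theorem 2, the necessity statements in Theorems 1 and 3 use regression functions that may be discontinuous. Assumption 1 excludes designs with a fixed source size. Without it, we do not characterize the boundary case $s_n=r_n$.

---

# Supplementary material

Throughout, $\bar\mu=\sum_{n\ge1}2^{-n}\,n^{-1}\sum_{i\le n}\mathbb P_n(Z_i\in\cdot)$, where $\mathbb P_n$ is the law of the design of size $n$. For every $n$, almost surely no attribute falls in a given $\bar\mu$-null set. We write $\|g\|_{\rm s}^2=\sum_iT_i\,g(Z_i)^2$.

## A Deferred discussion

**Example 1.** Suppose every $Z_i$ has law $\mathsf P$, and let $\Pi=(A_1,A_2,\dots)$. Then $\mathbb EO_n(\Pi)\le J+n\mathsf P(\bigcup_{c>J}A_c)$ for every $J$, so $\chi=0$. This includes the shifted grid.

For nonrandom attributes, give each of the countably many values its own cell. This shows that $\chi$ is the upper limit of the number of distinct values divided by $n$, and likewise $\chi_1$ for unshared values.

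A simple random walk visits $O(\sqrt n)$ values in expectation, so $\chi=0$.

For the Gaussian walk, cut each $[j,j+1)$ into $(1+|j|)^{12}$ equal cells. In expectation, $O(n^{3/4})$ units have $|Z_i|\le n^{1/4}$. The others lie in cells of width at most $n^{-3}$. The probability that any two attributes are that close is $O(1/n)$. Hence $\chi_1=1$.

**Example 3.** If $w\in L_2(\mathsf P)$, take $W_i=T_iw(Z_i)/(n-m)$ and $\lambda\propto w^2\mathsf P+\mathsf Q$. Markov's inequality for $\|W\|^2$ supplies $\Omega$.

Conversely, suppose (1) holds with $r=Cn^{-1/2}$ and $\varepsilon=1/2$. On $\Omega$ we have $|Qg|\le r\|g\|_{\rm s}+|\Delta_W(g)|$. For each bounded $g$, the law of large numbers then gives $|\int g\,d\mathsf Q|\le C\|g\|_{L_2(\mathsf P)}$. The Riesz representation theorem yields $w\in L_2(\mathsf P)$.

**Remark 3.** Fix distinct attributes $z_1,z_2,\dots$ and a sign sequence $x$. Draw the labels independently with $\mathbb P(T_i=1)=(2+x_i)/4$. By Theorem 3, each such design permits root-$n$ estimation.

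Consider the two kernels on $\{-1,1\}$ with means $f(z_i)=\pm(2x_i-1)/4$. Now draw the $x_i$ as independent fair signs. Under either kernel, the labels and the observed outcomes are independent fair coins, whereas $\theta_n^{\rm new}\to\mp1/2$. By dominated convergence, no single estimator is consistent for every $x$ and both kernels.

## B Proofs for main results

### B.1 Proof of Theorem 1

**The variance estimator.** Let $B_n=n^{-1}\sum\{f(Z_i)-f(Z_j)\}^2$, summed over the pairs of unshared units. Direct calculation gives
$$
|\mathbb E(\hat\sigma^2\mid Z)-\sigma_n^2-B_n|\le1/n .
$$
Changing one outcome changes $\hat\sigma^2$ by at most $4/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}(\hat\sigma^2\mid Z)\le8/n$.

Take $g$ and $A$ from Lemma 1 in Section C, where $g$ has $J$ steps. At most $J$ pairs straddle two steps, and at most $U_n(A)$ pairs meet $A$. In every other pair, the values of $f$ differ by at most $2\epsilon$. Hence
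$$
B_n\le2\epsilon^2+4J/n+4U_n(A)/n .
$$
Letting $n\to\infty$ and then $\epsilon\to0$ gives $\limsup_n\mathbb EB_n\le4\chi_1$. The stated bound on $\hat\sigma^2$ follows.

**Honesty.** Since $B_n\ge0$, Chebyshev's inequality gives $\hat\sigma^2\ge\sigma_n^2-n^{-1/4}$ with conditional probability $1-O(n^{-1/2})$. On that event, $\hat\sigma+n^{-1/8}\ge\sigma_n$.

If $\sigma_n\ge n^{-1/4}$, the Berry–Esseen error for $\sqrt n(\bar Y-\theta_n)/\sigma_n$ is $O(n^{-1/4})$. If $\sigma_n<n^{-1/4}$, Chebyshev's inequality bounds the noncoverage by $n^{-1/4}/q_\alpha^2$. All these bounds are uniform in $z$ and $K$, so $\hat C_n$ is honest.

If $\chi_1=0$, then $\hat\sigma-\sigma_n=o_P(1)$. This proves (i)⇒(ii). Since $\inf v>0$, the Berry–Esseen theorem also gives conditional coverage tending to $1-\alpha$. The implication (ii)⇒(iii) is immediate.

**(iii)⇒(i).** Suppose $\chi_1>0$. Then there are a partition $\Pi$ and $\kappa>0$ with $\mathbb P\{S_n(\Pi)\ge\kappa n\}\ge\kappa$ for infinitely many $n$. Let $C_n$ be honest. Put $h=1/2-\alpha$, and choose $\tau\in(0,1/2)$ with $2q_\alpha\tau<h\sqrt\kappa/2$.

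For a sign sequence $x$, let $K_x$ generate $Y=(1-\tau)x_c+\tau\zeta$ on cell $c$, where $\zeta$ is a fresh fair sign. Under $K_x$ we have $\sigma_n=\tau$. Draw the $x_c$ as independent fair signs.

Condition on attributes with $S=S_n(\Pi)\ge\kappa n$, and on the signs of all cells that are not singletons. Let $K^{\vartheta}$ be the kernel that replaces $x_c$, on each singleton cell, by a fresh sign with mean $\vartheta$. The conditional law of the data is exactly their law under $K^0$.

Take $\vartheta=h/\sqrt S$. The Kullback–Leibler divergence of the data under $K^\vartheta$ from those under $K^0$ is at most $h^2$, so their total variation distance is at most $h$. The two conditional parameters differ by
$$
(1-\tau)\vartheta S/n\ge h\sqrt\kappa/(2\sqrt n).
$$
By honesty, under $K^0$ the interval contains both with probability at least $1-2\alpha-h-o(1)=h-o(1)$, uniformly in what was conditioned on. Averaging gives
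$$
\mathbb P\{\sqrt n\,|C_n|\ge h\sqrt\kappa/2\}\ge\kappa h-o(1)
$$
along the subsequence. If $C_n$ had oracle length under every $K_x$, this probability would tend to zero by dominated convergence. ∎

### B.2 From an arbitrary interval to a weighting

Fix $n$, an interval $C$, a length $\ell>0$ and a level $\beta\in(1/2,1)$. In this section and the next, $\mathbb P_f$ refers to outcomes in $\{-1,1\}$ with mean function $|f|\le1/2$. Call $X$ *good for $f$* if
$$
\mathbb P_f(Qf\in C,\ |C|\le\ell\mid X)\ge\beta. \tag{2}
$$
This depends on $f$ only through $f(Z_1),\dots,f(Z_n)$.

Put $\gamma=190^{-4}/9$, and choose an absolute constant $L\ge1$ with $\mathbb P\{|N(0,2)|>L\}\le\gamma$.

**Proposition 1.** *Let $f_0$ be Borel, and let $a>0$ satisfy $\sup|f_0|+a\le1/2$ and $aL<2\beta-1$. Suppose that, for every Borel $h$ with $|h|\le1$, the design is good for $f_0+ah$ with probability at least $1-\gamma\varepsilon/2$. Then it is $(6\ell/a,\varepsilon)$-representative.*

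The idea is to test $C$ on a bounded function of a Gaussian field. The difficulty is that $C$ is accurate only with high probability, so rare large errors could hide any linear structure. Step 2 constructs a field for which this cannot happen.

*Proof.* **Step 1: two good functions.** We claim that
$$
X\text{ good for }f\text{ and }f',\quad \|f-f'\|_{\rm s}<2\beta-1\quad\Longrightarrow\quad|Qf-Qf'|\le\ell. \tag{3}
$$
Given $X$, the Kullback–Leibler divergence between the two laws of the data is at most $\frac43\|f-f'\|_{\rm s}^2$. By Pinsker's inequality, their total variation distance is below $2\beta-1$. The two events in (2) must therefore intersect, which proves (3).

**Step 2: a covariance that dominates its own powers.** Fix Borel functions $g=(g_1,\dots,g_J)$ with $\sum_jg_j^2\le1$. By appending one function, we may assume in Steps 2–4 that $\sum_jg_j^2=1$. Define
$$
k(z,z')=\langle g(z),g(z')\rangle,\qquad H=\sum_{j\ge1}\pi_jk^j,\qquad \pi_j=\frac1{j(j+1)},
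$$
where powers are pointwise. Write $\preceq$ for the positive semidefinite order. Each $k^j$ is positive semidefinite by the Schur product theorem. We have $H(z,z)=1$ and $k\preceq2H$. Moreover,
$$
\sum_{i=1}^{j-1}\pi_i\pi_{j-i}\le2\pi_{\lceil j/2\rceil}\le8\pi_j .
$$
Thus $H^2\preceq8H$. Applying the Schur product theorem again gives $H^j\preceq8^{j-1}H$ for all $j\ge1$.

Let $\Gamma(z)=\sum_j\sqrt{\pi_j}\,\langle G_j,g(z)^{\otimes j}\rangle$, where the $G_j$ are independent standard Gaussian tensors, independent of $X$. For each $z$ the series converges almost surely. Set $\Gamma(z)=0$ where it does not. This gives a jointly measurable centred Gaussian field with covariance $H$. It satisfies
$$
\mathbb E\{\sin\Gamma(z)\sin\Gamma(z')\}=e^{-1}\sinh H(z,z'),\qquad e^{-1}\sinh H\preceq\frac{\sinh8}{8e}H\preceq69H. \tag{4}
$$

By Fubini's theorem and Markov's inequality, the event
$$
\Omega_g=\big\{X:\ \mathbb P_\Gamma(X\text{ is not good for }f_0+a\sin\Gamma)\le\gamma\big\}
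$$
has probability at least $1-\varepsilon/2$.

**Step 3: a direction that the source barely sees.** Fix $X\in\Omega_g$. In Steps 3 and 4, expectations are over Gaussian variables only. Let $W$ be the weighting that attains
$$
R^2=\min_W\big\{\|W\|^2+\mathbb E\Delta_W(\Gamma)^2\big\}.
$$
It is a ridge regression solution, and so is measurable in $X$. We will show that $R\le2\ell/a$, and may assume $R>0$.

The first-order condition is $W_i=-\mathbb E\{\Delta_W(\Gamma)\Gamma(Z_i)\}$ for each source unit. Let $\zeta,\xi'$ be standard normal, independent of each other and of $\Gamma$. Define
$$
\xi=\frac{\|W\|\zeta-\Delta_W(\Gamma)}R,\qquad u(z)=\mathbb E\{\xi\,\Gamma(z)\}.
$$
Then $\xi$ is standard normal, and $u(Z_i)=W_i/R$ on the source. Consequently
$$
\|u\|_{\rm s}\le1,\qquad Qu=\sum_iW_iu(Z_i)-\mathbb E\{\xi\Delta_W(\Gamma)\}=\frac{\|W\|^2+\mathbb E\Delta_W(\Gamma)^2}{R}=R. \tag{5}
$$

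The Gaussian field $\Gamma-\xi u$ is independent of $\xi$. Hence $\Gamma'=\Gamma+(\xi'-\xi)u$ is independent of $\xi$, and has the same law as $\Gamma$ at the design points.

**Step 4: bounding $R$.** Put $D=Q(\sin\Gamma-\sin\Gamma')$. Gaussian integration by parts gives $\mathbb E\{\xi\sin\Gamma(z)\}=e^{-1/2}u(z)$. By (5),
$$
\mathbb E(\xi D)=e^{-1/2}R. \tag{6}
$$

We can also write
$$
D=\sum_iW_i\{\sin\Gamma(Z_i)-\sin\Gamma'(Z_i)\}-\Delta_W(\sin\Gamma)+\Delta_W(\sin\Gamma').
$$
By (5), the first term is at most $R|\xi-\xi'|$ in absolute value. By (4), each of the other two has second moment at most $69R^2$. Therefore
$$
(\mathbb ED^2)^{1/2}\le(\sqrt2+2\sqrt{69})R\le19R. \tag{7}
$$

Let $\mathcal E$ be the event that $|\xi-\xi'|\le L$ and that $X$ is good for both $f_0+a\sin\Gamma$ and $f_0+a\sin\Gamma'$. Then $\mathbb P(\mathcal E^c)\le3\gamma$. On $\mathcal E$, these two functions are within $aL<2\beta-1$ in $\|\cdot\|_{\rm s}$. So (3) gives $|D|\le\ell/a$ on $\mathcal E$.

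Combining (6), (7), Hölder's inequality and $\mathbb E\xi^4=3$,
$$
e^{-1/2}R\le\frac\ell a+19R\cdot3^{1/4}(3\gamma)^{1/4}=\frac\ell a+\frac R{10}.
$$
Thus $R\le2\ell/a$. Put $b=3\ell/a$. Since $k\preceq2H$, we have found a weighting such that
$$
\|W\|\le b,\qquad\sum_j\Delta_W(g_j)^2\le2R^2\le b^2\qquad\text{on }\Omega_g. \tag{8}
$$

**Step 5: one weighting and one event for all $g$.** Let $\mathcal C$ consist of the pairs $(V,\omega)$ in which $V$ is a weighting with $\|V\|\le b$, and $\omega(X)\in[0,1]$ satisfies $\mathbb E\omega\ge1-\varepsilon/2$. This set is closed, bounded and convex in $L_2$, hence weakly compact.

For each finite family $g$ with $\sum_jg_j^2\le1$, define
$$
\Psi_g(V,\omega)=\sum_j\mathbb E\Big\{\sum_iV_i\,g_j(Z_i)-\omega\,Qg_j\Big\}^2 .
$$
Each $\Psi_g$ is convex and continuous, hence weakly lower semicontinuous. The collection is convex, because $t\Psi_g+(1-t)\Psi_{g'}$ corresponds to the family $(\sqrt t\,g,\sqrt{1-t}\,g')$.

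By (8), the pair $(W\mathbf 1_{\Omega_g},\mathbf 1_{\Omega_g})$ gives $\min_{\mathcal C}\Psi_g\le b^2$. By Fan's minimax theorem (Section C), one pair $(V,\omega)$ satisfies $\Psi_g\le b^2$ for all $g$.

Let $\Omega=\{\omega\ge1/2\}$, and let $W=V/\omega$ on $\Omega$ and $W=0$ elsewhere. Then $\mathbb P(\Omega)\ge1-\varepsilon$ and $\|W\|\le2b$. For every finite family of bounded Borel functions,
$$
\sum_j\mathbb E\{\Delta_W(g_j)^2\mathbf 1_\Omega\}\le4b^2\sup_z\sum_jg_j(z)^2 .
$$

**Step 6: the measure $\lambda$.** Apply Pietsch's theorem (Section C) to the map $\phi\mapsto\Delta_W(\phi\circ\iota)\mathbf 1_\Omega$ from $C[0,1]$ to $L_2$. It gives a probability measure $\lambda_0$ on $[0,1]$ such that
$$
\mathbb E\{\Delta_W(\phi\circ\iota)^2\mathbf 1_\Omega\}\le4b^2\int\phi^2\,d\lambda_0 .
$$
This extends to bounded Borel $\phi$ by bounded approximation almost everywhere for $\lambda_0+\bar\mu\circ\iota^{-1}$.

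Every bounded Borel function on $\mathcal Z$ equals $\phi\circ\iota$ for a Borel $\phi$ that vanishes outside the Borel set $\iota(\mathcal Z)$. Pull $\lambda_0$ back to $\mathcal Z$, and put any missing mass at an arbitrary point. This proves (1) with $r=2b=6\ell/a$. ∎

### B.3 Proofs of Theorem 2 and Corollary 1

**(i)⇒(ii).** For each $k\ge1$, choose $W^{(k)}$ and $\Omega_k$ that satisfy (1) with $\varepsilon=2^{-k}$ and $r=C_kr_n$. For every outcome kernel,
$$
\mathbb E\Big\{\Big(\sum_iW^{(k)}_iY_i-Qf\Big)^2\mathbf 1_{\Omega_k}\Big\}\le2C_k^2r_n^2 .
$$
Use $W^{(k)}$ for the least $k$ such that $\Omega_k$ occurs. For any $k_0$, the error exceeds $Mr_n$ with probability at most $2^{-k_0}+2M^{-2}\sum_{k\le k_0}C_k^2$. This proves (ii).

**(ii)⇒(iii)⇒(iv).** The first implication is immediate. For the second, $[\hat\theta_n\pm s_n]$ has marginal coverage tending to one. By Markov's inequality, its conditional coverage tends to one in probability. The argument applies to each kernel separately, so it also covers the restricted class.

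**(iv)⇒(i).** We use only the restricted class. Suppose $C_n$ is conditionally valid with length $O_P(s_n)$ on this class. We first show that $\rho_n(\varepsilon)=O(s_n)$ for each $\varepsilon$.

Fix $\beta\in(1/2,1-\alpha)$. For an integer $M$, let $\mathcal F_M$ be the set of Borel functions $|f|\le1/2$ with the following property: for all $n\ge M$, the design is good for $f$, at length $\ell=Ms_n$, with probability at least $1-\gamma\varepsilon/2$. By validity, the length bound and Markov's inequality, every uniformly continuous $|f|\le1/2$ belongs to some $\mathcal F_M$.

Each $\mathcal F_M$ is closed under $\bar\mu$-almost everywhere convergence. To see this, write the left side of (2) as
$$
\sum_y\mathbb P_f(y\mid X)\ \mathbb P(Qf\in C_n,\ |C_n|\le\ell\mid X,y),
$$
a finite sum over the possible source outcomes $y$. The first factor is continuous in the values $f(Z_i)$. The second is upper semicontinuous, because $C_n$ is closed. So if $f_k\to f$ almost everywhere, then almost every design that is good for infinitely many $f_k$ is good for $f$. The reverse Fatou lemma gives closedness.

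The uniformly continuous functions bounded by $1/2$ form a complete metric space under the supremum norm. By Baire's theorem, some $\mathcal F_M$ contains a neighbourhood, in this space, of some function $f_*$.

Take $a>0$ small, with $aL<2\beta-1$, and put $f_0=(1-2a)f_*$. Then $f_0+ah\in\mathcal F_M$ for every uniformly continuous $|h|\le1$. Every Borel $|h|\le1$ is a $\bar\mu$-almost everywhere limit of such functions, so the same holds for all Borel $|h|\le1$. Proposition 1 now gives
$$
\rho_n(\varepsilon)\le6Ms_n/a\qquad(n\ge M).
$$

Finally, suppose (i) fails. Then there are $\varepsilon$ and $n_1<n_2<\cdots$ with $\rho_{n_k}(\varepsilon)\ge k^2r_{n_k}$. Put $s_n=kr_n$ for $n_k\le n<n_{k+1}$. Then $s_n/r_n\to\infty$, but $\rho_n(\varepsilon)/s_n$ is unbounded. So (iv) fails. ∎

**Proof of Corollary 1.** Use the interval $[\hat\theta\pm r]$, with $\ell=2r$, $\beta=3/4$, $f_0=0$ and $a=1/(4L)$. By Markov's inequality, the design is good for each $f$ with probability at least $1-4\delta$. Proposition 1 gives $\rho_n(8\delta/\gamma)\le48Lr$. ∎

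### B.4 Proof of Theorem 3

Write $f_i=f(Z_i)$ and $e_i=Y_i-f_i$. Since $T_iw_i-(1-T_i)=T_i/p_i-1$,
$$
m(\hat\theta^{\rm trans}-\theta_n^{\rm new})=\sum_iT_iw_ie_i+\sum_i\Big(\frac{T_i}{p_i}-1\Big)(f_i-\mu_i). \tag{9}
$$
Given $Z$, both sums are martingales with bounded increments for the filtration generated by the pairs $(T_i,Y_i)$. By overlap, $m$ and $n-m$ both exceed $\eta n/2$ with probability tending to one. This proves root-$n$ consistency. It also shows that $|\hat C_n^{\rm trans}|=O_P(n^{-1/2})$, so (ii)⇒(iii).

**(i)⇒(ii).** Let $\Lambda_n=\sum_{i<n}|f_{i+1}-f_i|$. Take $g$ and $A$ from Lemma 1, where $g$ has $J$ steps. At most $2D_n(A)$ adjacent pairs have distinct attribute values and meet $A$. Hence
$$
\Lambda_n\le2\epsilon n+2J+4D_n(A).
$$
Since $\chi=0$ and $\epsilon$ is arbitrary, $\mathbb E\Lambda_n=o(n)$.

Fix $j$, and put $d_i=\mu_i^{(j)}-f_i$. The update rule gives
$$
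\mathbb E\{(\mu^{(j)}_{i+1}-f_i)^2\mid Z,\text{past}\}\le(1-\eta/j)d_i^2+j^{-2}.
$$
Replacing $f_i$ by $f_{i+1}$ changes the square by at most $4|f_{i+1}-f_i|$. Summing over $i$,
$$
\frac\eta j\sum_i\mathbb Ed_i^2\le1+\frac n{j^2}+4\mathbb E\Lambda_n. \tag{10}
$$

The regret bound for exponential weights (Section C) gives
$$
\sum_iT_i(Y_i-\mu_i)^2\le\sum_iT_i\big(Y_i-\mu_i^{(j)}\big)^2+8\log n.
$$
Taking expectations cancels the noise variances, leaving
$$
\eta\sum_i\mathbb E(\mu_i-f_i)^2\le\sum_i\mathbb Ed_i^2+8\log n .
$$
Combine this with (10), let $n\to\infty$, and then let $j\to\infty$. We obtain
$$
\sum_i\mathbb E(\mu_i-f_i)^2=o(n). \tag{11}
$$

By (11), the second sum in (9) is $o_P(\sqrt n)$. Also $\hat V=V_n+o_P(n)$, where $V_n=\sum_iT_iw_i^2v(Z_i)$. With probability tending to one, $V_n$ exceeds a fixed positive multiple of $n$.

Given $X$, the first sum in (9) has independent, bounded, centred terms with total variance $V_n$. The Berry–Esseen theorem applies to it. By Markov's inequality, the $o_P$ remainders are also negligible conditionally on $X$, in probability. This proves (ii).

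**(iii)⇒(i).** Suppose $\chi>0$, and let $C_n$ be as in (iii). There are $\Pi$ and $\kappa>0$ with $\mathbb P\{O_n(\Pi)\ge2\kappa n\}\ge\kappa$ along a subsequence, to which we restrict attention. On this event, at least $\kappa n$ occupied cells hold at most $1/\kappa$ units each.

Call an occupied cell *unseen* if it holds at most $1/\kappa$ units and none is a source unit. By Assumption 1, each small occupied cell is unseen with probability at least $\eta^{1/\kappa}$, conditionally on $Z$ and all other labels. So for some $\kappa'>0$ and all large $n$, with probability at least $\kappa/2$ there are at least $\kappa'n$ unseen cells.

Let the outcomes lie in $\{-1,1\}$ with mean $x_c/2$ on cell $c$, where the $x_c$ are independent fair signs. Let $\mathcal G$ be generated by $X$ and the signs of all cells that are not unseen. The conditional law of $C_n$ given $(X,x)$ is $\mathcal G$-measurable.

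By dominated convergence, $\sqrt n\,|C_n|$ remains tight after averaging over $x$. So we can choose $M$ such that, for all large $n$, the following $\mathcal G$-measurable event has probability at least $\kappa/4$:
$$
E_n=\Big\{\text{at least }\kappa'n\text{ unseen cells},\ \ \mathbb P(|C_n|>M/\sqrt n\mid X,x)\le\frac{1-2\alpha}4\Big\}.
$$
Define
$$
I_n=\{t:\ \mathbb P(t\in C_n,\ |C_n|\le M/\sqrt n\mid X,x)>1/2\}.
$$
This set is determined by $\mathcal G$. Any two of its points lie in a common realization of $C_n$ of length at most $M/\sqrt n$, so its diameter is at most $M/\sqrt n$.

On $E_n\cap\{\theta_n^{\rm new}\notin I_n\}$, the conditional coverage given $(X,x)$ is at most $1/2+(1-2\alpha)/4$. This is strictly less than $1-\alpha$.

Given $\mathcal G$, the quantity $2m\theta_n^{\rm new}$ equals a constant plus $\sum_{c\text{ unseen}}N_cx_c$, where $1\le N_c\le1/\kappa$ is the number of units in cell $c$. On $E_n$, this sum has variance at least $\kappa'n$. Since $m\le n$, the Berry–Esseen theorem gives
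$$
\mathbb P(\theta_n^{\rm new}\in I_n\mid\mathcal G)\le2\Phi(M/\sqrt{\kappa'})-1+o(1)\qquad\text{on }E_n,
$$
where $\Phi$ is the standard normal distribution function.

So, after averaging over $x$, the conditional coverage falls short of $1-\alpha$ by a fixed amount with probability bounded away from zero. By dominated convergence, this contradicts conditional validity for every $x$. ∎

## C Auxiliary results

For a Borel set $A$, let $D_n(A)$ count the distinct attribute values in $A$. Let $U_n(A)$ count those held by exactly one unit. A *step function* on $\mathcal Z$ is the composition of $\iota$ with a function that is constant on each interval of a finite partition of $[0,1]$.

**Lemma 1.** *For every Borel $f:\mathcal Z\to[-1,1]$ and $\epsilon>0$, there are a step function $g$ and a Borel set $A$ such that $|f-g|\le\epsilon$ outside $A$, and*
$$
\limsup_n\mathbb EU_n(A)/n\le\chi_1+\epsilon,\qquad\limsup_n\mathbb ED_n(A)/n\le\chi+\epsilon .
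$$

*Proof.* Step functions are dense in $L_1(\bar\mu)$. Choose step functions $g_k$ with $\bar\mu(|f-g_k|>\epsilon)\le2^{-k}$, and put $A_k=\bigcup_{j\ge k}\{|f-g_j|>\epsilon\}$. These sets decrease to a $\bar\mu$-null set. Let
$$
c=\lim_k\limsup_n\mathbb EU_n(A_k)/n .
$$

We show that $c\le\chi_1$. Start from $k_1=1$ and $n_0=0$, and repeat the following for $l=1,2,\dots$

1. Choose $n_l>n_{l-1}$ with $\mathbb EU_{n_l}(A_{k_l})/n_l\ge c-1/l$.
2. Choose $k_{l+1}>k_l$ so that, with probability at least $1-1/l$, no attribute in the design of size $n_l$ lies in $A_{k_{l+1}}$.
3. Cut $A_{k_l}\setminus A_{k_{l+1}}$ into finitely many pieces by a grid on $\iota$. Make the grid so fine that, with probability at least $1-1/l$, no two distinct attribute values in that design share a piece.

All the pieces, together with the rest of $\mathcal Z$, form a countable partition $\Pi$. It satisfies $\mathbb ES_{n_l}(\Pi)/n_l\ge c-3/l$. Hence $c\le\chi_1$.

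The same argument, with $D_n$ and $O_n$ in place of $U_n$ and $S_n$, bounds the corresponding limit by $\chi$. Now take $g=g_k$ and $A=A_k$ for large $k$. ∎

We use the following published results without proof.

**Minimax theorem (Fan, 1953).** Let $\mathcal C$ be a compact convex subset of a Hausdorff topological vector space. Let $\mathcal H$ be a convex set of real-valued, lower semicontinuous convex functions on $\mathcal C$. Then
$$
\min_{x\in\mathcal C}\sup_{\Psi\in\mathcal H}\Psi(x)=\sup_{\Psi\in\mathcal H}\min_{x\in\mathcal C}\Psi(x).
$$

**Domination theorem (Pietsch, 1967).** Let $\mathsf A$ be a linear map from $C[0,1]$ to a Banach space. Suppose $\sum_j\|\mathsf A\phi_j\|^2\le r^2\sup_t\sum_j\phi_j(t)^2$ for every finite family. Then some Borel probability measure $\lambda_0$ on $[0,1]$ satisfies $\|\mathsf A\phi\|^2\le r^2\int\phi^2\,d\lambda_0$ for all $\phi$.

**Exponential weights (Cesa-Bianchi and Lugosi, 2006, Section 3.3).** For outcomes and predictions in $[-1,1]$, squared loss is $1/8$-exp-concave. Take the exponentially weighted average of $n$ experts, with learning rate $1/8$ and uniform initial weights. Its cumulative loss exceeds that of any one expert by at most $8\log n$.
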